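# The posterior behind Tikhonov regularization for polynomial densities on convex bodies: equilibrium measure, Burg entropy and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Keywords:** Uncertainty quantification; Aggregate data problems; Non-negative polynomials; Large deviations; Equilibrium measure

## Abstract

In aggregate data problems a probability density is estimated from finitely many expected values. Villalón, Yang and Sing Long obtained the Tikhonov estimate as a limit of *maximum a posteriori* (MAP) estimates for truncated Gaussian priors, without determining the limits of the priors or the posteriors. We study these limits for polynomial densities of degree $n$ on an arbitrary convex body in $\mathbb R^d$, when the reference measure has a continuous positive density.

Let $N$ be the dimension of the space of polynomials and $\lambda_n$ the precision of the prior. If $\lambda_n=o(N)$, the prior concentrates, in the weak topology, at the pluripotential equilibrium measure of the body. Its large deviations are governed by Burg's entropy relative to that measure. Data of precision $o(N)$ are then ignored. More precise data, under a convex loss and an interior feasibility condition, lead to minimizers of Burg's entropy, which can have atoms. Now fix the ratio of the two precisions, so that the MAP is unchanged, and suppose that the Tikhonov estimate vanishes on a set of positive measure. Then the posterior converges to that estimate if and only if $\lambda_n/N\to\infty$. The main tool is a limit theorem of Szegő type for volumes in the cone of non-negative polynomials.

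## 1. Introduction

Many models in engineering and the life sciences describe an ensemble of dynamical systems that share their equations but not their parameters or initial states. When only averages over the ensemble can be measured, the unknown is a probability distribution, and its recovery is an *aggregate data problem* [1]. Finitely many averages rarely determine this distribution. A method must select one of the many that fit, and a method for uncertainty quantification should also describe those it did not select.

Meyers et al. [2] make the selection by penalizing the squared norm of the density. Villalón, Yang and Sing Long [3] gave this choice a Bayesian reading. They restrict a Gaussian measure to the probability densities in a finite-dimensional space, and show that the MAP estimates approach the Tikhonov estimate as the space grows. They do not compute the posterior, and they leave open whether a prior on all densities lies behind the limit. These questions matter because, in high dimension, the MAP need not resemble a typical sample. For discretized total variation priors, Lassas and Siltanen [4] found that the MAP and the posterior mean require incompatible scalings.

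For priors built from independent weights on a grid, Gamboa and Gassiat [5] identified the limits of Bayesian estimates with the minimizers of entropy functionals, including Burg's. Polynomials, which illustrate the prior in [3], have no such structure, because positivity couples all their coefficients. The closest results concern the dual object, the moment space of an interval. Chang, Kemperman and Studden [6] showed that a uniformly random moment sequence approaches that of the arcsine law. Gamboa and Lozada-Chang [7] proved a large deviation principle with the reversed Kullback–Leibler divergence as its rate, and Dette, Tomecki and Venker [8] added moment constraints. These works use canonical moments, which are independent under the uniform law.

No comparable coordinates are known for non-negative polynomials in several variables. The volume estimates for this cone in [9,10] locate the $N$-th root of a volume up to a multiplicative factor. To find where the mass of the cone lies, one needs ratios of such roots up to a factor $1+o(1)$.

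### 1.1. Contributions

Let $\Omega\subset\mathbb R^d$ be a convex body and $\mu$ a probability measure on it with a continuous positive density. Let $V_n$ be the space of polynomials of total degree at most $n$, with dimension $N=\binom{n+d}{d}$, and set
$$P_n=\Big\{\rho\in V_n:\ \rho\ge0\text{ on }\Omega,\ \int\rho\,d\mu=1\Big\}.$$
For these spaces, the prior in [3, Eq. (9)] and the associated posterior are
$$\Pi_n(d\rho)\propto e^{-\frac{\lambda_n}2\|\rho\|^2_{L^2_\mu}}\,d\rho,\qquad \Pi_n^y(d\rho)\propto e^{-s_nL(\int U\rho\,d\mu)}\,\Pi_n(d\rho). \tag{1}$$
Here $d\rho$ is Lebesgue measure on $P_n$, $U$ is a continuous vector of quantities of interest (QoIs), $L\ge0$ is a convex differentiable loss, and $s_n$ is the precision of the data. The MAP depends on $\lambda_n$ and $s_n$ only through their ratio. We show that the posterior depends on how they compare with $N$.

(i) **A Szegő theorem for non-negative polynomials:** For every continuous $f>0$,
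$$\lim_{n\to\infty}\left(\frac{\operatorname{vol}\{p\in V_n:\ p\ge0\text{ on }\Omega,\ \int fp\,d\mu\le1\}}{\operatorname{vol}\{p\in V_n:\ p\ge0\text{ on }\Omega,\ \int p\,d\mu\le1\}}\right)^{1/N}=\exp\Big(-\int\log f\,d\mu_{\rm eq}\Big), \tag{2}$$
where $\mu_{\rm eq}$ is the equilibrium measure of $\Omega$.

(ii) **The limit of the prior:** If $\lambda_n=o(N)$, a random density approaches $\mu_{\rm eq}$ weakly, whatever $\mu$ is, and we determine its large deviations. No sequence $\lambda_n$ gives the priors (1) a non-degenerate weak limit.

(iii) **The limit of the posterior:** If $\lambda_n=o(N)$ and $s_n/N$ has a finite limit, the posterior concentrates on the solutions to a problem regularized by Burg's entropy. The constrained version holds when $s_n/N\to\infty$ and the data lie in the interior of the feasible set.

(iv) **A sharp threshold:** Suppose that $\lambda_n/s_n$ is fixed and that the Tikhonov estimate vanishes on a set of positive measure. Then the posterior converges to it exactly when $\lambda_n/N\to\infty$.

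(v) **General supports:** For $\lambda_n=0$, the large deviation principle extends to non-pluripolar compact sets with a Bernstein–Markov measure of full support, along a set of degrees of density one.

### 1.2. Organization

Section 2 fixes the model and introduces the equilibrium measure. Section 3 contains the volume asymptotics, and Section 4 applies them to the prior and the posterior. Section 5 treats general supports, and Sections 6 and 7 comment on the results. The proofs are in the appendices.

## 2. The Bayesian model

### 2.1. Assumptions and notation

Except in Section 5, $\Omega$ is a convex body and $\mu=h\,dx$, with $h$ continuous and strictly positive on $\Omega$. All statements are affinely invariant, so in the proofs we take $0\in\operatorname{int}\Omega$ and $|\Omega|=1$. The norms $\|\cdot\|_r$ refer to Lebesgue measure on $\Omega$, and volumes in $V_n$ are those induced by $\|\cdot\|_2$.

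We let $C_n\subset V_n$ be the cone of polynomials that are non-negative on $\Omega$. A function is *positive* if it is strictly positive on $\Omega$, so the positive elements of $V_n$ form the interior of $C_n$. A *density* is a probability density with respect to $\mu$. We identify a density $\rho$ with the element $\rho\mu$ of $\mathcal P(\Omega)$, the compact space of probability measures with the weak topology.

The map $U:\Omega\to\mathbb R^q$ is continuous, and $\bar U(\nu)=\int U\,d\nu$. The loss $L:\mathbb R^q\to[0,\infty)$ is convex and differentiable, and $\lambda_n,s_n\ge0$. Gaussian errors around an observed average $y$ give $L(u)=\frac12|u-y|^2$.

Set $J(\nu)=\frac12\|d\nu/d\mu\|^2_{L^2_\mu}$, with $J(\nu)=\infty$ if $\nu$ has no square-integrable density. This functional is weakly lower semicontinuous. For $\lambda>0$, the *Tikhonov estimate* $\rho^\star$ is the density that minimizes
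$$\mathcal T=J+\lambda^{-1}L\circ\bar U .$$
It has the form $(\eta^\star+\langle\omega^\star,U\rangle)_+$ [3, Theorem 1]. By strong convexity, every density $\rho$ satisfies
$$\mathcal T(\rho)\ge\mathcal T(\rho^\star)+\tfrac12\|\rho-\rho^\star\|^2_{L^2_\mu}. \tag{3}$$
Positive polynomial densities are dense among the densities in $L^2_\mu$. Hence, if $\lambda_n=\lambda s_n>0$, the MAP estimates converge to $\rho^\star$ in $L^2_\mu$, regardless of the size of $\lambda_n$.

Probability measures $Q_n$ on $\mathcal P(\Omega)$ satisfy the *large deviation principle* (LDP) with speed $a_n$ and rate $R$ if
$$\limsup a_n^{-1}\log Q_n(F)\le-\inf_FR,\qquad \liminf a_n^{-1}\log Q_n(G)\ge-\inf_GR$$
for all closed $F$ and open $G$. They *concentrate* on a compact set $E$ if, for each closed $F$ disjoint from $E$, there is $c>0$ such that $Q_n(F)\le e^{-cN}$ for large $n$.

### 2.2. The equilibrium measure

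The *equilibrium measure* $\mu_{\rm eq}$ of a non-pluripolar compact set in $\mathbb C^d$ is the normalized Monge–Ampère measure of its extremal plurisubharmonic function. Convex bodies in $\mathbb R^d$ are non-pluripolar. For an interval, $\mu_{\rm eq}$ is the arcsine law. For the unit ball, its density is proportional to $(1-|x|^2)^{-1/2}$ [11].

Our proofs use one fact about $\mu_{\rm eq}$, due to Berman, Boucksom and Witt Nyström [12, Theorem B]. Let $\sigma$ be a probability measure on a non-pluripolar compact set, and let $\varphi_1,\dots,\varphi_N$ be an $L^2_\sigma$-orthonormal basis of $V_n$. Suppose that $\sigma$ is *Bernstein–Markov*, meaning that the maximum of $\sum_i|\varphi_i|^2$ over the set is $e^{o(n)}$. Then
$$\frac1N\sum_{i=1}^N|\varphi_i|^2\,\sigma\to\mu_{\rm eq}\quad\text{weakly}. \tag{4}$$
For Lebesgue measure on $\Omega$ we write
$$b_n(x)=\frac1N\sum_{i=1}^N\varphi_i(x)^2=\frac1N\max_{p\in V_n\setminus\{0\}}\frac{p(x)^2}{\|p\|_2^2}.$$

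**Proposition 1.** *The following hold for $n\ge1$.*

(a) *$\|p\|_\infty\le\Lambda_n\|p\|_1$ for $p\in V_n$, where $\Lambda_n=2(2n)^{2d}$.*

(b) *There is $B\in L^{3/2}(\Omega)$, independent of $n$, such that $b_n\le B$ in $\operatorname{int}\Omega$.*

(c) *$\mu_{\rm eq}=b\,dx$, where $b$ is continuous and strictly positive in $\operatorname{int}\Omega$, and $b_n\to b$ locally uniformly there.*

The proof is in Appendix A.1. Part (a) is classical. Bounding $b_n$ by mapping a model domain into $\Omega$ is also a known technique; see, e.g., [13].

Our rate function is the reversed Kullback–Leibler divergence
$$I(\nu)=\mathrm{KL}(\mu_{\rm eq}\,\|\,\nu)=\int_\Omega b\log\frac bv\,dx,$$
where $v\,dx$ is the absolutely continuous part of $\nu$. Up to a constant, this is Burg's entropy $-\int\log v$ with weight $b$. It is infinite if $v$ vanishes on a set of positive measure. It is convex and lower semicontinuous, and it vanishes only at $\mu_{\rm eq}$. The Donsker–Varadhan formula [14, Lemma 6.2.13] reads
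$$I(\nu)=\sup\Big\{\int\log f\,d\mu_{\rm eq}-\log\int f\,d\nu:\ f\text{ continuous and positive}\Big\}. \tag{5}$$
By Proposition 1, $I(\mu)<\infty$. For a positive continuous density $w$ we have $I(w\mu)=I(\mu)-\int\log w\,d\mu_{\rm eq}$.

**Lemma 1.** *For each $\nu\in\mathcal P(\Omega)$ there are positive polynomial densities $w_j$ with $w_j\mu\to\nu$ and $\limsup I(w_j\mu)\le I(\nu)$.*

The proof is in Appendix A.2.

## 3. Analysis of the cone of non-negative polynomials

### 3.1. The entropy of the cone

For a linear functional $\ell$ on $V_n$ and a positive $w\in V_n$, define
$$\Phi_n(\ell)=\log\int_{C_n}e^{-\ell(p)}dp,\qquad S_n(w)=\inf_\ell\,\{\ell(w)+\Phi_n(\ell)\}.$$
The function $-S_n$ is the entropic barrier of $C_n$ [15,16]. When $\Phi_n(\ell)<\infty$, we let $X_\ell$ be a random element of $C_n$ with density $e^{-\ell-\Phi_n(\ell)}$. The following properties are standard, and Appendix B.1 recalls their proof.

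**Lemma 2.** *Let $w\in V_n$ be positive.*

(a) *$S_n$ is finite and concave, it is non-decreasing for the pointwise order, and $S_n(tw)=S_n(w)+N\log t$ for $t>0$.*

(b) *There is $\ell$ with $\mathbf EX_\ell=w$. For any such $\ell$, we have $\ell(w)=N$ and $S_n(w)=N+\Phi_n(\ell)$. Moreover, $\ell(X_\ell)$ has the Gamma$(N,1)$ law, and $\operatorname{Var}X_\ell(x)\le w(x)^2$ for $x\in\Omega$.*

(c) *If $T:V_n\to V_n$ is linear and invertible and $TC_n\subset C_n$, then $S_n(Tw)\ge S_n(w)+\log|\det T|$.*

### 3.2. Multiplication at fixed degree

If $C_n$ were invariant under multiplication by positive functions, Lemma 2(c) would determine $S_n$. However, multiplication raises the degree, and orthogonal projection back to $V_n$ destroys positivity. We combine multiplication with a slight contraction of $\Omega$, which damps the terms of excess degree.

For $a\in\Omega$ and $0<t\le1$, let $D_{a,t}x=a+t(x-a)$. This maps $\Omega$ into itself. From now on
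$$\varepsilon=(\log n)^{-4},\qquad k=\lfloor\sqrt n\rfloor,\qquad D_a=D_{a,1-\varepsilon}.$$

**Proposition 2.** *There are $C$ and $n_0$, depending only on $\Omega$, with the following property. Let $n\ge n_0$ and $a\in\Omega$, and let $w\in V_k$ satisfy $1/n\le w\le n$ on $\Omega$. Then there is a linear map $T:V_n\to V_n$ such that $TC_n\subset C_n$ and*
$$\|Tp-(wp)\circ D_a\|_\infty\le n^{-2}\|p\|_1\quad(p\in V_n),$$
$$\log|\det T|\ge N\int_\Omega b_n\log w\,dx-CN(\log n)^{-1/3}.$$

The construction is in Appendix B.2. For continuous positive $f$, set
$$v_n(f)=\operatorname{vol}\Big\{p\in C_n:\int fp\,d\mu\le1\Big\}.$$

**Theorem 1.** *For every positive polynomial $w$ and every positive continuous $f$,*
$$S_n(w)=S_n(1)+N\int\log w\,d\mu_{\rm eq}+o(N), \tag{6}$$
$$\log v_n(f)=S_n(1)+NI(\mu)-N\int\log f\,d\mu_{\rm eq}+o(N). \tag{7}$$
*In particular, (2) holds.*

The proof, in Appendix B.3, uses Proposition 2 twice to bound $v_n(f)$. Averaging over $a$ smooths the centroid, about which we have no useful pointwise information. Multiplication by an approximate reciprocal then turns the smoothed centroid into a constant. The unknown quantity $S_n(1)$ cancels in all ratios.

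### 3.3. The uniform measure on densities

Let $m_n$ be the uniform probability measure on $P_n$. To restore the Gaussian factor in (1), we need a lower bound for $m_n$ that also controls the norm.

**Proposition 3.**

(a) *For closed $F\subset\mathcal P(\Omega)$, $\limsup N^{-1}\log m_n(F)\le-\inf_FI$.*

(b) *Let $w$ be a positive polynomial density, $G$ an open neighborhood of $w\mu$, and $0<t\le1$. Then*
$$\liminf\frac1N\log m_n\big\{\rho\in G:\ J(\rho)\le(1+3t^2)J(w)\big\}\ge-I(w\mu)+\log t .$$

The proof is in Appendix B.4.

## 4. The limits of the prior and the posterior

### 4.1. The prior

**Theorem 2.**

(a) *If $\lambda_n/N\to0$, then $\Pi_n$ satisfies the LDP with speed $N$ and rate $I$. In particular, it concentrates at $\mu_{\rm eq}$.*

(b) *If $\lambda_n/N\to\infty$, then $\Pi_n$ satisfies the LDP with speed $\lambda_n$ and rate $J-\frac12$.*

**Corollary 1.** *For any sequence $\lambda_n\ge0$, every weak limit point of the measures $\Pi_n$ on $\mathcal P(\Omega)$ is a point mass.*

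Both statements are proved in Appendix C.1. Thus refining the polynomial priors of [3] cannot produce a non-degenerate nonparametric prior.

### 4.2. The posterior below the threshold

**Theorem 3.** *Suppose that $\lambda_n/N\to0$.*

(a) *If $s_n/N\to\tau\in[0,\infty)$, then $\Pi_n^y$ concentrates on the solutions to*
$$\underset{\nu\in\mathcal P(\Omega)}{\text{minimize}}\quad I(\nu)+\tau L(\bar U(\nu)). \tag{8}$$

(b) *Suppose that $s_n/N\to\infty$ and that $L$ has a unique minimizer $y$, which lies in the interior of the convex hull of $U(\Omega)$. Then $\Pi_n^y$ concentrates on the solutions to*
$$\underset{\nu\in\mathcal P(\Omega)}{\text{minimize}}\quad I(\nu)\quad\text{subject to}\quad\bar U(\nu)=y. \tag{9}$$

The proof is in Appendix C.2. In the regime of [3] both precisions are fixed, so $\tau=0$. The MAP then converges to $\rho^\star$, while the posterior concentrates at $\mu_{\rm eq}$ for every value of the data.

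The solutions have a form familiar from the theory of Burg's entropy [5,17]. Appendix C.3 gives a short derivation.

**Proposition 4.** *Let $\nu$ solve (8), or solve (9) with $y$ as in Theorem 3(b). Then there is a function $g=\eta+\langle\omega,U\rangle$, non-negative on $\Omega$ and non-zero almost everywhere, such that*
$$\nu=\frac{\mu_{\rm eq}}{\eta+\langle\omega,U\rangle}+\nu_s,$$
*where $\nu_s$ is carried by $\{g=0\}$. All solutions have the same absolutely continuous part.*

### 4.3. The threshold for Tikhonov regularization

**Theorem 4.** *Let $\lambda_n=\lambda s_n>0$ for a fixed $\lambda>0$, and let $\rho^\star$ be the Tikhonov estimate.*

(a) *If $\lambda_n/N\to\infty$, then for each $\delta>0$ and all large $n$,*
$$\Pi_n^y\big(\|\rho-\rho^\star\|_{L^2_\mu}\ge\delta\big)\le e^{-\lambda_n\delta^2/4}.$$

(b) *There is $c$, independent of $\kappa$, such that if $\lambda_n/N\to\kappa\in(0,\infty)$, then $\Pi_n^y$ concentrates on the set of densities $v$ with*
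$$I(v\mu)+\frac\kappa2\|v-\rho^\star\|^2_{L^2_\mu}\le c+\frac32\log(1+\kappa).$$

(c) *Suppose that $\rho^\star$ vanishes on a set of positive measure. Then $\Pi_n^y$ converges weakly to the point mass at $\rho^\star\mu$ if and only if $\lambda_n/N\to\infty$.*

The proof is in Appendix C.4.

### 4.4. A special instance

Let $\Omega$ be the unit ball in dimension $d\ge3$, let $U(x)=x$, and let $y=\alpha e_1$ with $1/(d-1)<\alpha<1$. Under $\mu_{\rm eq}$, the variable $(1-x_1)/2$ has the Beta$(d/2,d/2)$ law. Hence $\int(1-x_1)^{-1}d\mu_{\rm eq}=(d-1)/(d-2)$, and
$$\nu=\frac{1-\alpha}{1-x_1}\,\mu_{\rm eq}+\frac{(d-1)\alpha-1}{d-2}\,\delta_{e_1}$$
is a probability measure with mean $y$.

Put $g=(1-x_1)/(1-\alpha)$. Taking $f=g+\delta$ in (5) and letting $\delta\downarrow0$ gives $I(\nu')\ge\int\log g\,d\mu_{\rm eq}=I(\nu)$ for every $\nu'$ with mean $y$. By Proposition 4, $\nu$ is the only solution to (9). In the setting of Theorem 3(b), the limiting posterior therefore places a fixed fraction of the ensemble at a single boundary point, although only the mean was measured.

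## 5. General supports

The model in [3] allows any compact support. For the flat prior, we can dispense with convexity by discarding a sparse set of degrees.

**Theorem 5.** *Let $\Omega\subset\mathbb R^d$ be compact and non-pluripolar in $\mathbb C^d$, and let $\mu$ be a Bernstein–Markov probability measure with support $\Omega$. There is a set of degrees of natural density one along which (2) holds for all continuous positive $f$, and along which $m_n$ satisfies the LDP with speed $N$ and rate $\mathrm{KL}(\mu_{\rm eq}\,\|\,\cdot)$.*

The proof is in Appendix D.

## 6. Discussion

The experiments in [3] show that the support strongly affects the Tikhonov estimate. For the posterior with $\lambda_n=o(N)$, our results identify this effect. The support enters through its equilibrium measure, and the reference measure disappears from the limit.

The discretization, in contrast, remains visible. For histograms on equal cells of a cube, the flat prior is a Dirichlet distribution, and it concentrates at the uniform measure by the law of large numbers. Two discretizations with the same limiting MAP can thus have different limiting posteriors.

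Several questions remain. When $\lambda_n/N\to\kappa\in(0,\infty)$, we bound the location of the posterior but do not identify its limit. We prove no central limit theorem. Theorem 5 makes no claim about the discarded degrees. Finally, Corollary 1 concerns the priors (1), and does not exclude a differently constructed prior with mode $\rho^\star$.

## 7. Conclusion

On a convex body, a typical polynomial density of high degree is weakly close to the equilibrium measure, and the volume occupied by other densities is measured by Burg's entropy. This volume effect has order $N$ in the exponent. It dominates a Tikhonov penalty of strength $o(N)$, and it is dominated by one of strength much larger than $N$. The interpretation of Tikhonov regularization as a MAP estimate extends to the polynomial posterior in the latter regime, and in general only there.

## Appendix A. Proofs of statements in Section 2

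Throughout the appendices, $C$ denotes constants independent of $n$.

### A.1. Proof of Proposition 1

**(a)** Let $|p|$ attain its maximum at $x_0$. For $a\in\Omega$, Markov's inequality bounds the derivative of $t\mapsto p(x_0+t(a-x_0))$ on $[0,1]$ by $2n^2\|p\|_\infty$. Thus $|p|\ge\|p\|_\infty/2$ on $x_0+(2n)^{-2}(\Omega-x_0)$, a set of volume $(2n)^{-2d}$.

**(b)** We first note that a polynomial $Q$ of degree at most $m$ on $\mathbb R^d$ satisfies
$$|Q(0)|\le C(m+1)^d\int_{|z|\le1/2}|Q(z)|\,dz. \tag{A.1}$$
In one variable, Bernstein's inequality applied to $t\mapsto\int_0^tQ$ gives $|Q(0)|\le(m+1)\int_{-1}^1|Q|$. Applying this in each variable on a small cube gives (A.1).

Every convex body has a self-concordant barrier [18, Theorems 2.5.1 and 2.1.1, Proposition 2.3.2]. That is, there are $\vartheta<\infty$ and a convex $C^3$ function $\phi$ on $\operatorname{int}\Omega$, with positive definite Hessian, such that
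$$\langle\nabla^2\phi(x)z,z\rangle\le1\ \Rightarrow\ x+z\in\Omega,\qquad \langle\nabla\phi(x),a-x\rangle\le\vartheta\quad(a\in\Omega).$$
The first property gives $\nabla^2\phi(x)\succeq\xi\xi^T/(1-\langle\xi,x\rangle)^2$ for each $\xi$ in the polar body $\Omega^\circ$. The second gives $|\nabla\phi(x)|\le\vartheta/\operatorname{dist}(x,\partial\Omega)$.

Define $\psi(x)=\int_{1/2}^1s^{-2}\phi(sx)\,ds$. For $\xi\in\Omega^\circ$ and $\alpha=\langle\xi,x\rangle$,
$$\nabla^2\psi(x)\succeq\xi\xi^T\int_{1/2}^1\frac{ds}{(1-s\alpha)^2}=\frac{\xi\xi^T}{(1-\alpha)(2-\alpha)}\succeq\frac{\xi\xi^T}{c_0(1-\alpha)},$$
where $c_0$ depends only on $\Omega$. Fix $x\in\operatorname{int}\Omega$, and let
$$R=(c_0\nabla^2\psi(x))^{-1/2},\qquad\Psi(z)=(1-|z|^2)x+Rz .$$
Then $|\langle\xi,Rz\rangle|\le\sqrt{1-\alpha}\,|z|$. For $|z|\le1/2$ it follows that
$$1-\langle\xi,\Psi(z)\rangle\ge\tfrac34(1-\alpha)+|z|^2-\sqrt{1-\alpha}\,|z|\ge0 .$$
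As this holds for all $\xi\in\Omega^\circ$, we have $\Psi(z)\in\Omega$.

The map $\Psi$ is at most two-to-one. Indeed, $\Psi(z)=x'$ means that $z=R^{-1}(x'-x)+|z|^2R^{-1}x$, and taking squared norms gives a non-trivial equation of degree at most two for $|z|^2$. Apply (A.1) to $(p\circ\Psi)^2\det\nabla\Psi$ and use the area formula. We obtain
$$p(x)^2\det R\le Cn^d\|p\|_2^2\qquad(p\in V_n).$$
Hence $b_n\le B:=C(\det\nabla^2\psi)^{1/2}$.

If $x\in(1-t)\Omega$ and $\frac12\le s\le1$, then $\operatorname{dist}(sx,\partial\Omega)\ge(1-s+t/2)/C$. Therefore $|\nabla\psi|\le C\log(1+1/t)$ on $(1-t)\Omega$. Since $\nabla\psi$ is injective,
$$\int_{(1-t)\Omega}B^2\,dx\le C\,\big|\nabla\psi((1-t)\Omega)\big|\le C\log^d(1+1/t).$$
For $j\ge0$, the shell $(1-2^{-j-1})\Omega\setminus(1-2^{-j})\Omega$ has volume at most $d2^{-j}$. By Hölder's inequality, the integral of $B^{3/2}$ over it is at most $C(j+2)^{3d/4}2^{-j/4}$. These bounds are summable.

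**(c)** Since $\|p\circ D_{a,t}\|_2^2\le t^{-d}\|p\|_2^2$, the extremal formula for $b_n$ gives $b_n(D_{a,t}x)\le t^{-d}b_n(x)$. Differentiating at $t=1$ yields $\langle\nabla\log b_n(x),a-x\rangle\le d$ for all $a\in\Omega$. Thus
$$|\nabla\log b_n(x)|\le d/\operatorname{dist}(x,\partial\Omega).$$
By (b), there is $t<1$ such that $\frac12\le\int_{t\Omega}b_n\le1$ for all $n$. The functions $\log b_n$ are therefore locally uniformly bounded and equicontinuous. Each locally uniform subsequential limit $b$ of $b_n$ is continuous and strictly positive, and by (b) it is also a limit in $L^1$. Lebesgue measure is Bernstein–Markov by (a), so (4) gives $b\,dx=\mu_{\rm eq}$. This identifies the limit. ∎

### A.2. Proof of Lemma 1

We may assume that $I(\nu)<\infty$. Let $\chi\ge0$ be continuous and compactly supported, with $\chi(0)>0$. Set
$$u_j(x)=\int\frac{\chi(j(x-z))}{\int_\Omega\chi(j(x'-z))\,dx'}\,d\nu(z).$$
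These functions are continuous, $u_j\,dx\in\mathcal P(\Omega)$, and $u_j\,dx\to\nu$. By the differentiation theorem for measures, $u_j\to v$ almost everywhere, where $v\,dx$ is the absolutely continuous part of $\nu$. For $0<\delta<1$, Fatou's lemma gives
$$\limsup_jI\big(((1-\delta)u_j+\delta)\,dx\big)\le I(\nu)-\log(1-\delta).$$
Approximate $((1-\delta)u_j+\delta)/h$ uniformly by polynomials, normalize, and take a diagonal sequence as $\delta\downarrow0$. ∎

## Appendix B. Proofs of statements in Section 3

### B.1. Proof of Lemma 2

The function $\Phi_n$ is convex and lower semicontinuous. It is finite exactly on the interior of the dual cone, where it is smooth and $\nabla\Phi_n(\ell)=-\mathbf EX_\ell$. Also, $\Phi_n(t\ell)=\Phi_n(\ell)-N\log t$.

Optimizing over $t$ restricts the infimum defining $S_n(w)$ to the compact slice $\{\ell(w)=N\}$ of the dual cone. Thus it is attained. By convexity, the minimizers are the critical points, that is, the functionals with $\mathbf EX_\ell=w$. Part (a) follows from the definition, since only functionals that are non-negative on $C_n$ contribute.

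The law of $\ell(X_\ell)$ follows from the homogeneity of $t\mapsto\operatorname{vol}\{p\in C_n:\ell(p)\le t\}$. The variable $X_\ell(x)$ is non-negative, and it has a log-concave density by Prékopa's theorem. Its second moment is therefore at most twice its squared mean [19]. This proves (b).

For (c), restricting the integral to $TC_n$ gives $\Phi_n(\ell)\ge\Phi_n(\ell\circ T)+\log|\det T|$. Add $\ell(Tw)$ and minimize. ∎

### B.2. Proof of Proposition 2

Write $\theta=1-\varepsilon$ and $Mp=(wp)\circ D_a$. All estimates below hold for large $n$, uniformly in $a$ and $w$.

*Step 1: lowering the degree.* For $0\le j<k$, let
$$t_j=1-\frac{j\varepsilon}{2k},\qquad c_j=\Big(\frac\theta{t_j}\Big)^{n+1}\prod_{i\ne j}\frac{\theta-t_i}{t_j-t_i}.$$
Lagrange interpolation of $t\mapsto t^{l-n-1}$ shows that $\sum_jc_jt_j^l=\theta^l$ for $n<l\le n+k$. Composition with $D_{a,t}$ multiplies a homogeneous polynomial of degree $l$ in $x-a$ by $t^l$. Consequently
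$$T_0p=Mp-\sum_jc_j\,(wp)\circ D_{a,t_j}$$
defines a linear map of $V_n$ into itself.

We have $\theta/t_j\le1-\varepsilon/2$, and each factor in the product has modulus at most $2k$. Hence $\sum_j|c_j|\le(2k)^ke^{-\varepsilon n/2}$. Since $\|wp\|_\infty\le n\Lambda_n\|p\|_1$ and $k\log k=o(\varepsilon n)$,
$$\|T_0p-Mp\|_\infty\le e^{-\varepsilon n/4}\|p\|_1. \tag{B.1}$$

*Step 2: raising the small singular values.* Write $T_0=O|T_0|$ with $O$ orthogonal. Set $\gamma=n^{-4d-4}$ and $T_1=O(|T_0|+2\gamma)$. From (B.1) and $\|Mp\|_2\le2n\|p\|_2$ we get
$$\|T_1p\|_2^2\ge\|T_0p\|_2^2+4\gamma^2\|p\|_2^2\ge\|Mp\|_2^2+\gamma^2\|p\|_2^2\ge\int_\Omega gp^2\,dx,$$
where $g=w^2\mathbf 1_{D_a\Omega}+\gamma^2$. Choose an orthonormal basis $\varphi_i$ of eigenvectors of $|T_0|$. By Jensen's inequality,
$$2\log|\det T_1|=\sum_i\log\|T_1\varphi_i\|_2^2\ge\sum_i\int\varphi_i^2\log g\,dx=N\int b_n\log g\,dx .$$
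On $D_a\Omega$ we have $\log g\ge2\log w$. Elsewhere, $\log g\ge2\log w-C\log n$. Proposition 1(b) gives
$$\int_{\Omega\setminus D_a\Omega}b_n\,dx\le\|B\|_{3/2}(d\varepsilon)^{1/3}\le C(\log n)^{-4/3}.$$
Thus $T_1$ satisfies the determinant bound. Moreover, $\|Op\|_\infty\le\Lambda_n\|p\|_2\le\Lambda_n^2\|p\|_1$, so
$$\|T_1p-Mp\|_\infty\le n^{-3}\|p\|_1.$$

*Step 3: restoring positivity.* Let $T^{(c)}p=T_1p+c\int_\Omega p\,dx$. For $c\in\{n^{-3},2n^{-3}\}$ and $p\in C_n$, we have $T^{(c)}p\ge Mp\ge0$. Both maps satisfy the required approximation bound. The perturbation has rank one, so $\det T^{(c)}$ is affine in $c$ and
$$\det T_1=2\det T^{(n^{-3})}-\det T^{(2n^{-3})}.$$
One of the two determinants on the right has modulus at least $|\det T_1|/3$. We take $T$ to be the corresponding map. ∎

### B.3. Proof of Theorem 1

*Lower bound in (6).* Apply Proposition 2 to the fixed polynomial $w$ with $a=0$. Then $T1\le(1+o(1))w$ on $\Omega$, and Lemma 2 gives
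$$S_n(w)+o(N)\ge S_n(T1)\ge S_n(1)+N\int b_n\log w\,dx-o(N).$$
The integral tends to $\int\log w\,d\mu_{\rm eq}$.

*Upper bound in (7).* Let $\ell(p)=N\int fp\,d\mu$. By homogeneity and Stirling's formula,
$$\Phi_n(\ell)=\log\big(N!\,N^{-N}v_n(f)\big)=\log v_n(f)-N+o(N). \tag{B.2}$$
The mean $\bar p=\mathbf EX_\ell$ lies in the interior of $C_n$. By Lemma 2(b), $\int f\bar p\,d\mu=1$ and $S_n(\bar p)=\log v_n(f)+o(N)$. In particular, $\|\bar p\|_1\le C$.

Fix $\delta>0$. For each $a\in\Omega$, Proposition 2 with $w=1$ gives a map with $T\bar p\le\bar p\circ D_a+\delta$ for large $n$. Hence
$$S_n(\bar p\circ D_a+\delta)\ge S_n(\bar p)-o(N)$$
uniformly in $a$. Fix a smooth $\chi\ge0$, supported in $\operatorname{int}\Omega$, with $\int\chi=1$. Define $p_1\in V_n$ by
$$p_1(x)=\int\bar p(D_ax)\chi(a)\,da=\varepsilon^{-d}\int_\Omega\bar p(z)\,\chi\Big(\frac{z-(1-\varepsilon)x}\varepsilon\Big)dz\qquad(x\in\Omega).$$
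By concavity,
$$S_n(p_1+\delta)\ge\log v_n(f)-o(N). \tag{B.3}$$
The second formula for $p_1$ shows that $0\le p_1\le C\varepsilon^{-d}$, and that its Lipschitz constant on $\Omega$ is at most $C\varepsilon^{-d-1}$. The substitution $z=D_ax$, with the uniform continuity and positivity of $fh$, gives
$$\int fp_1\,d\mu\le(1+o(1))\int f\bar p\,d\mu=1+o(1). \tag{B.4}$$

Extend $1/(p_1+\delta)$ to a Lipschitz function on a cube containing $\Omega$. Jackson's theorem gives $w\in V_k$ within $C_\delta\varepsilon^{-d-1}/k$ of it. As $\varepsilon^{-2d-1}/k\to0$, we have $w(p_1+\delta)=1+o(1)$ uniformly on $\Omega$. Also, $1/n\le w\le n$ for large $n$. Proposition 2 for this $w$ gives $T(p_1+\delta)\le1+o(1)$, and so
$$S_n(p_1+\delta)\le S_n(1)+N\int b_n\log(p_1+\delta)\,dx+o(N). \tag{B.5}$$
By Jensen's inequality for the probability measure $b_n\,dx$,
$$\int b_n\log(p_1+\delta)\,dx\le\log\int f(p_1+\delta)\,d\mu+\int b_n\log\frac{b_n}{fh}\,dx .$$
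By (B.4), the first term is at most $\delta\|f\|_\infty+o(1)$. By Proposition 1 and dominated convergence, the second tends to $I(\mu)-\int\log f\,d\mu_{\rm eq}$. Combine this with (B.3) and (B.5), and let $\delta\downarrow0$.

*The remaining bounds.* The definition of $S_n$ and (B.2) give
$$S_n(w)\le\log v_n(f)+N\Big(\int fw\,d\mu-1\Big)+o(N). \tag{B.6}$$
Lemma 1 with $\nu=\mu_{\rm eq}$ provides a positive polynomial density $g$ with $\int\log g\,d\mu_{\rm eq}\ge I(\mu)-\delta$. Given $w$, take $f=g/w$ in (B.6). The upper bound in (7) then yields the upper bound in (6), up to $\delta N$. Given $f$, take polynomials $w$ uniformly close to $g/f$. The lower bound in (6) then yields the lower bound in (7), up to $\delta N$. Since $\delta$ is arbitrary, the theorem follows. ∎

### B.4. Proof of Proposition 3

**(a)** For Borel $A\subset P_n$, the set $\{s\rho:0\le s\le1,\ \rho\in A\}$ has volume $v_n(1)m_n(A)$. Integration along rays and (2) give
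$$\int\Big(\int f\rho\,d\mu\Big)^{-N}m_n(d\rho)=\frac{v_n(f)}{v_n(1)}=e^{-N\int\log f\,d\mu_{\rm eq}+o(N)}. \tag{B.7}$$
By Markov's inequality, the neighborhood $\{\nu':\int f\,d\nu'<e^\delta\int f\,d\nu\}$ of $\nu$ has $m_n$-measure at most
$$\exp\Big(-N\Big[\int\log f\,d\mu_{\rm eq}-\log\int f\,d\nu-\delta\Big]+o(N)\Big).$$
Choose $f$ using (5), and cover $F$ by finitely many such neighborhoods.

**(b)** Let $X_n=X_\ell$ have mean $w$, as in Lemma 2(b). Its density is $e^{N-\ell(p)-S_n(w)}$, and $\ell(X_n)\ge N-N^{2/3}$ with probability tending to one. By Theorem 1, along any subsequence and for any Borel sets $A_n$,
$$\liminf\mathbf P(X_n\in A_n)>0\quad\Rightarrow\quad\operatorname{vol}A_n\ge v_n(1)\,e^{-NI(w\mu)-o(N)}. \tag{B.8}$$

We claim that $X_n\mu\to w\mu$ in probability, in the weak topology of finite measures. The total mass of $X_n\mu$ has second moment at most 2. The laws of these measures are therefore tight, and each subsequential limit $Q$ has mean measure $w\mu$.

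Let $\nu$ lie in the support of $Q$, and let $f$ be continuous and positive. The sets $\{p\in C_n:\int fp\,d\mu<\int f\,d\nu+\delta\}$ satisfy the hypothesis of (B.8) along the subsequence. Their volume is $(\int f\,d\nu+\delta)^Nv_n(f)$. Letting $\delta\downarrow0$, we obtain
$$\log\int f\,d\nu\ge\int\log f\,d\mu_{\rm eq}-I(w\mu). \tag{B.9}$$
By approximation in $L^1(\nu+\mu_{\rm eq})$, this extends to Borel functions with values in a compact subset of $(0,\infty)$. By truncation, it extends to all Borel $f>0$ with $\log f\in L^1(\mu_{\rm eq})$.

Let $f_0=b/(wh)$ in $\operatorname{int}\Omega$ and $f_0=1$ on $\partial\Omega$. Then $\int\log f_0\,d\mu_{\rm eq}=I(w\mu)$. Taking $f=f_0g$ in (B.9) gives
$$\log\int gf_0\,d\nu\ge\int\log g\,d\mu_{\rm eq}$$
for all continuous positive $g$. With $g=1$ we get $\int f_0\,d\nu\ge1$. The $Q$-mean of this integral is $\int f_0w\,d\mu=1$, so $f_0\nu$ is $Q$-almost surely a probability measure. By (5), $I(f_0\nu)=0$. Hence $f_0\nu=\mu_{\rm eq}$, that is, $\nu=w\mu$. This proves the claim.

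Now let $Y_n=(1-t)w+tX_n$. By Lemma 2(b), $\mathbf E\|Y_n\|^2_{L^2_\mu}\le(1+t^2)\|w\|^2_{L^2_\mu}$. Therefore
$$\mathbf P\big(\|Y_n\|^2_{L^2_\mu}\le(1+2t^2)\|w\|^2_{L^2_\mu}\big)\ge\frac{t^2}{1+2t^2}.$$
Let $A\subset P_n$ be the set in the statement, and fix $\delta>0$. Since $Y_n\mu\to w\mu$ in probability, the event
$$Y_n\in\{s\rho:0\le s\le1+\delta,\ \rho\in A\}$$
has probability bounded away from zero for large $n$. The preimage of this set under $p\mapsto(1-t)w+tp$ has volume $t^{-N}(1+\delta)^Nv_n(1)m_n(A)$. Apply (B.8) and let $\delta\downarrow0$. ∎

## Appendix C. Proofs of statements in Section 4

### C.1. Proof of Theorem 2 and Corollary 1

The prior is the normalization of $e^{-\lambda_nJ}m_n$.

Suppose that $\lambda_n=o(N)$. The weight is at most one, so Proposition 3(a) gives the upper bound for the unnormalized measures. On the set in Proposition 3(b) with $t=1$, the weight is $e^{-o(N)}$. Together with Lemma 1, this gives the lower bound. Since $\min I=0$, the total mass is $e^{o(N)}$, and (a) follows.

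Suppose that $\lambda_n/N\to\infty$. The unnormalized mass of a set $F$ is at most $e^{-\lambda_n\inf_FJ}$. If an open set contains a positive polynomial density $w$, Proposition 3(b) bounds its mass below by $e^{-\lambda_n(1+3t^2)J(w)-O(N)}$. Let $t\downarrow0$ and use the density of such $w$ in $L^2_\mu$. As $\min J=\frac12$, (b) follows.

For the corollary, pass to a subsequence on which $\lambda_n$ is bounded or tends to infinity. In the first case, (a) applies. In the second, $\Pi_n$ is a Gaussian measure restricted to a convex set. The Brascamp–Lieb inequality [20] then bounds the variance of $\int f\rho\,d\mu$ by $\|f\|^2_{L^2_\mu}/\lambda_n$, which tends to zero for every continuous $f$. ∎

### C.2. Proof of Theorem 3

Part (a) follows from Theorem 2(a) and Varadhan's lemma [14, Section 4.3], because $L\circ\bar U$ is bounded and continuous.

For (b), consider the values of $\bar U$ on positive polynomial densities. They form a convex dense subset of the convex hull of $U(\Omega)$, so they include its interior. Thus there are $r>0$ and finitely many such densities whose convex hull $W$ satisfies $\bar U(W)\supset\{u:|u-y|<2r\}$. In particular, the optimal value $I^\star$ of (9) is finite.

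For large $n$ we have $W\subset P_n$. Integration over the fibers of $\bar U$ gives
$$\Pi_n(A\cap\{\bar U\in E\})=\int_E\pi_n(A,u)\,du,$$
where $\pi_n(A,u)$ is a fixed multiple of the integral of $e^{-\lambda_nJ}$ over $A\cap P_n\cap\{\bar U=u\}$.

Let $0<\delta<1$ and $E_\delta=\{u:|u-y|<\delta r\}$. For $u,u'\in E_\delta$ there is $w\in W$ with $(1-\delta)u+\delta\bar U(w)=u'$. The map $\rho\mapsto(1-\delta)\rho+\delta w$ sends the fiber over $u$ into the fiber over $u'$. It multiplies fiber volumes by at least $(1-\delta)^N$, and it increases $J$ by at most $\max_WJ$. Hence, for closed $A$,
$$\pi_n(A,u)\le(1-\delta)^{-N}e^{C\lambda_n}\pi_n(A^\delta,u'),\qquad A^\delta=(1-\delta)A+\delta\mathcal P(\Omega).$$

Let $F$ be closed and disjoint from the set of solutions. Use this inequality for $A=F$, and also for $A=\mathcal P(\Omega)$ with $u$ and $u'$ exchanged. Averaging over $u'\in E_\delta$ gives
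$$\sup_{u\in E_\delta}\frac{\pi_n(F,u)}{\pi_n(\mathcal P(\Omega),u)}\le(1-\delta)^{-2N}e^{o(N)}\,\frac{\Pi_n(F^\delta\cap\{\bar U\in\overline{E_\delta}\})}{\Pi_n(\bar U\in E_\delta)}. \tag{C.1}$$
By Theorem 2(a), the denominator on the right is at least $e^{-NI^\star-o(N)}$. By compactness and lower semicontinuity,
$$\liminf_{\delta\downarrow0}\ \inf_{F^\delta\cap\{\bar U\in\overline{E_\delta}\}}I\ \ge\inf_{F\cap\{\bar U=y\}}I\ >\ I^\star .$$
Thus (C.1) is exponentially small in $N$ for a sufficiently small fixed $\delta$. The likelihood is constant on fibers, so the same bound holds for $\Pi_n^y(F\cap\{\bar U\in E_\delta\})$.

Finally, choose $c>0$ such that $L\ge L(y)+2c$ on $\bar U(\mathcal P(\Omega))\setminus E_\delta$. Then
$$\Pi_n^y(\bar U\notin E_\delta)\le\frac{e^{-cs_n}}{\Pi_n(L\circ\bar U<L(y)+c)}\le e^{-cs_n+NI^\star+o(N)}.$$
Since $s_n/N\to\infty$, this completes the proof. ∎

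### C.3. Proof of Proposition 4

In both cases, $\nu$ minimizes $I+\langle\omega,\bar U\rangle$ over $\mathcal P(\Omega)$ for some $\omega$. For (8), take $\omega=\tau\nabla L(\bar U(\nu))$. For (9), let $-\omega$ be a subgradient at $y$ of the convex function $u\mapsto\min\{I:\bar U=u\}$, which is finite near $y$.

Put $g=1+\langle\omega,U-\bar U(\nu)\rangle$. Along $(1-t)\nu+t\delta_x$, the value of $I$ is $I(\nu)-\log(1-t)$. Differentiating the objective at $t=0^+$ gives $g(x)\ge0$.

Next, differentiate along $(1+t\zeta)\nu/(1+t\int\zeta\,d\nu)$ for a bounded Borel function $\zeta$. This gives $\int\zeta g\,d\nu=\int\zeta\,d\mu_{\rm eq}$. Hence $g\nu=\mu_{\rm eq}$, which is the stated form. Uniqueness of the absolutely continuous part follows from the strict convexity of $-\log$. ∎

### C.4. Proof of Theorem 4

Write $\mathcal T^\star=\mathcal T(\rho^\star)$. The posterior is $Z_n^{-1}e^{-\lambda_n(\mathcal T-\mathcal T^\star)}m_n$, where $Z_n$ is the normalizing constant.

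Fix $0<t\le1$. Choose a positive polynomial density $w_0$ with $\mathcal T(w_0)\le\mathcal T^\star+t^2$, and set $w=(1-t^2)w_0+t^2$. Then
$$I(w\mu)\le I(\mu)-2\log t,\qquad J(w)\le\mathcal T(w)\le\mathcal T^\star+Ct^2 .$$
Apply Proposition 3(b) with $G=\{L\circ\bar U<L(\bar U(w))+\lambda t^2\}$. On the resulting set, $\mathcal T\le\mathcal T^\star+C_1t^2$ with $C_1$ independent of $t$. Therefore
$$Z_n\ge\exp\big(-C_1\lambda_nt^2-NI(\mu)+3N\log t-o(N)\big). \tag{C.2}$$

**(a)** By (3), the probability in question is at most $Z_n^{-1}e^{-\lambda_n\delta^2/2}$. Choose $t$ with $C_1t^2\le\delta^2/8$ in (C.2).

**(b)** Let $\Delta(v\mu)=\frac12\|v-\rho^\star\|^2_{L^2_\mu}$, and let $\Delta=\infty$ on measures without a square-integrable density. This function is lower semicontinuous. For closed $F$, Proposition 3(a) and a finite cover of $F$ by small closed neighborhoods give
$$\limsup\frac1N\log\int_Fe^{-\lambda_n\Delta}\,dm_n\le-\inf_F(I+\kappa\Delta).$$
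Combine this with (3), and with (C.2) for $t^2=1/(1+\kappa)$. We obtain (b) with $c=C_1+I(\mu)$.

**(c)** Sufficiency follows from (a). If $\lambda_n/N$ does not tend to infinity, it has a finite limit along a subsequence. By (b) or Theorem 3(a), the posterior then concentrates on a compact set where $I$ is finite. Since $I(\rho^\star\mu)=\infty$, the posterior mass of some neighborhood of $\rho^\star\mu$ tends to zero along this subsequence. ∎

## Appendix D. Proof of Theorem 5

Here norms and volumes are defined by $\mu$, and $I=\mathrm{KL}(\mu_{\rm eq}\,\|\,\cdot)$. Let $K_n=\max_\Omega\sum_i\varphi_i^2=e^{o(n)}$. Then $\|p\|_\infty^2\le K_n\|p\|_2^2\le K_n\|p\|_\infty\|p\|_1$ for $p\in V_n$. Thus $\{p\in C_n:\int p\,d\mu\le1\}$ contains a ball of radius $1/(2K_n)$ and lies in a ball of radius $K_n$. Consequently $a_n:=\log v_n(1)=o(nN)$.

*Comparing degrees.* Fix an integer $j\ge1$, a positive $w\in V_j$ and a positive continuous $f$. Consider the polynomials $wp+1/n+z$, where

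- $p\in C_n$ and $\int fwp\,d\mu\le1$;
- $z$ lies in the orthogonal complement of $wV_n$ in $V_{n+j}$, and $\|z\|_2\le1/(nK_{n+j})$.

They are non-negative, and their integrals against $f\mu$ are at most $1+C/n$. The complement has dimension $O(N/n)$, so the ball of admissible $z$ has volume $e^{-o(N)}$. As in Appendix B.2, Jensen's inequality bounds the Jacobian of $p\mapsto wp$ below by $\exp\big(\sum_i\int\varphi_i^2\log w\,d\mu\big)$. With (4), this gives
$$\log v_{n+j}(f)\ge\log v_n(fw)+N\int\log w\,d\mu_{\rm eq}-o(N). \tag{D.1}$$

*Selecting degrees.* Taking $f=w=1$ shows that $a_{n+1}-a_n\ge-o(N)$. Since $a_{2n}-a_n=o(nN)$, it follows that $\sum_{i=n}^{2n-1}|a_{i+1}-a_i|=o(nN)$. The Cesàro means of $|a_{n+1}-a_n|/N$ therefore tend to zero. A diagonal argument gives a set of density one along which $a_{n+j}-a_n=o(N)$ for every fixed $j\in\mathbb Z$. We work along this set.

Taking $f=1$ in (D.1) gives the upper bound in (2) for positive polynomials. By uniform approximation and homogeneity, it holds for all positive continuous functions. For the lower bound, replace $n$ by $n-j$ in (D.1) and choose $w$ with $1-\delta\le fw\le1$. This proves (2). Formula (B.7) and the large deviation upper bound follow as before.

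*The large deviation lower bound.* Let $f$ be positive and continuous with $\int f^{-1}d\mu_{\rm eq}=1$. Reweight $m_n$ by $(\int f\,d\nu)^{-N}$ and normalize. By (B.7), the resulting measures satisfy the upper bound with rate
$$I(\nu)+\log\int f\,d\nu-\int\log f\,d\mu_{\rm eq}=I\Big(\frac{f\nu}{\int f\,d\nu}\Big).$$
They therefore concentrate at $\nu_f=f^{-1}\mu_{\rm eq}$. Undoing the reweighting on small neighborhoods of $\nu_f$ gives the lower bound there, with exponent $\int\log f\,d\mu_{\rm eq}=I(\nu_f)$.

The lower bound extends to every probability measure $v\mu_{\rm eq}$. To see this, approximate $(1-\delta)v+\delta$ in $L^1(\mu_{\rm eq})$ by continuous functions bounded below by $\delta/2$, and let $\delta\downarrow0$.

Finally, any $\nu$ with $I(\nu)<\infty$ can be written as $s\,v\mu_{\rm eq}+(1-s)\nu'$, where $0<s\le1$, both $v\mu_{\rm eq}$ and $\nu'$ are probability measures, and $I(\nu)=I(v\mu_{\rm eq})-\log s$. Since $\mu$ has full support, there are polynomial densities $w$ with $w\mu$ arbitrarily close to $\nu'$. For large $n$, the map $\rho\mapsto s\rho+(1-s)w$ sends $P_n$ into itself and multiplies volumes by $s^{N-1}$. This transfers the lower bound from $v\mu_{\rm eq}$ to $\nu$. ∎

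## References

[1] H.T. Banks, S. Hu, W.C. Thompson, Modeling and Inverse Problems in the Presence of Uncertainty, CRC Press, 2014.

[2] J. Meyers, J. Rogers, A. Gerlach, Koopman operator method for solution of generalized aggregate data inverse problems, J. Comput. Phys. 428 (2021) 110082.

[3] E. Villalón, Q. Yang, C.A. Sing Long, Tikhonov regularization as a nonparametric method for uncertainty quantification in aggregate data problems, J. Comput. Phys. 513 (2024) 113141.

[4] M. Lassas, S. Siltanen, Can one use total variation prior for edge-preserving Bayesian inversion?, Inverse Probl. 20 (2004) 1537–1563.

[5] F. Gamboa, E. Gassiat, Bayesian methods and maximum entropy for ill-posed inverse problems, Ann. Stat. 25 (1997) 328–350.

[6] F.-C. Chang, J.H.B. Kemperman, W.J. Studden, A normal limit theorem for moment sequences, Ann. Probab. 21 (1993) 1295–1309.

[7] F. Gamboa, L.-V. Lozada-Chang, Large deviations for random power moment problem, Ann. Probab. 32 (2004) 2819–2837.

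[8] H. Dette, D. Tomecki, M. Venker, Random moment problems under constraints, Ann. Probab. 48 (2020), arXiv:1806.04652.

[9] G. Blekherman, There are significantly more nonnegative polynomials than sums of squares, Isr. J. Math. 153 (2006) 355–380.

[10] A. Barvinok, G. Blekherman, Convex geometry of orbits, arXiv:math/0312268.

[11] E. Bedford, B.A. Taylor, The complex equilibrium measure of a symmetric convex set in $\mathbb R^n$, Trans. Am. Math. Soc. 294 (1986) 705–717.

[12] R. Berman, S. Boucksom, D. Witt Nyström, Fekete points and convergence towards equilibrium measures on complex manifolds, Acta Math. 207 (2011) 1–27.

[13] Z. Ditzian, A. Prymak, On Nikol'skii inequalities for domains in $\mathbb R^d$, Constr. Approx. 44 (2016) 23–51.

[14] A. Dembo, O. Zeitouni, Large Deviations Techniques and Applications, 2nd edition, Springer, 1998.

[15] O. Güler, Barrier functions in interior point methods, Math. Oper. Res. 21 (1996) 860–885.

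[16] S. Bubeck, R. Eldan, The entropic barrier: exponential families, log-concave geometry, and self-concordance, Math. Oper. Res. 44 (2019) 264–276.

[17] J.M. Borwein, A.S. Lewis, Partially-finite programming in $L_1$ and the existence of maximum entropy estimates, SIAM J. Optim. 3 (1993) 248–267.

[18] Y. Nesterov, A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, 1994.

[19] S. Karlin, F. Proschan, R.E. Barlow, Moment inequalities of Pólya frequency functions, Pac. J. Math. 11 (1961) 1023–1033.

[20] H.J. Brascamp, E.H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J. Funct. Anal. 22 (1976) 366–389.
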